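# Bounding bias via margin in neural networks: the square-root law is generic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a classifier that is homogeneous in its parameters, and score each unit parameter vector by its margin on $n$ labelled points. For linear classifiers, Dohmatob (2020) showed that the margin satisfies a Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$. The distance to the max-margin solution, called the bias, is therefore at most a constant times the square root of the margin deficit. We prove both statements for neural networks. They hold for ReLU networks of any depth, on every dataset, once the parameters are multiplied by fixed gains chosen outside a null set. With one hidden layer no gains are needed: they hold for almost every choice of the norms of the inputs, with constants independent of the width. The KL inequality holds at every positive level of the margin, so it also covers local maxima and saddle points. The null sets cannot be removed, and for two-layer ReLU networks the worst-case KL exponent is exactly $1/4$. As a consequence, gradient flow converges in direction like a power of $1/\log t$ in the generic cases, while its sharp worst-case rate on two-layer ReLU networks is $(\log\log t)^{-1/2}$.

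## 1 Introduction

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. A dataset consists of pairs $(x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, $i\in[n]$. A model is a family of functions $h_\theta:\mathbb R^m\to\mathbb R$ indexed by $\theta\in\mathbb R^D$. We assume that the functions
$$p_i(\theta):=y_ih_\theta(x_i)$$
are locally Lipschitz, semialgebraic and positively homogeneous of degree $L\ge1$. Linear classifiers have $L=1$. A ReLU network with $L$ dense or convolutional layers and no intercepts has degree $L$.

On the unit sphere $\mathbb S\subset\mathbb R^D$, define the margin, its maximum and its set of maximizers by
$$\gamma(\theta):=\min_{i\in[n]}p_i(\theta),\qquad \gamma^{opt}:=\max_{\mathbb S}\gamma,\qquad \Theta^{opt}:=\arg\max_{\mathbb S}\gamma .$$
We assume $\gamma^{opt}>0$. The *bias* of $\theta$ is $\operatorname{dist}(\theta,\Theta^{opt})$, and its *deficit* is $\gamma^{opt}-\gamma(\theta)$.

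For $h_\theta(x)=\langle\theta,x\rangle$, Dohmatob (2020) proved a KL inequality with exponent $1/2$ and deduced that
$$\operatorname{dist}(\theta,\Theta^{opt})\le2\sqrt{(\gamma^{opt}-\gamma(\theta))/\gamma^{opt}}.\tag{1}$$
This converts a margin rate into a bias rate, whatever the algorithm. For networks, the maximizers typically form a continuum, and there may be many other critical points. We show that the exponent $1/2$ nevertheless survives.

### 1.1 Summary of main contributions

- **Any depth.** For every model as above and every dataset, the margin of $h_{c\circ\theta}$ satisfies a KL inequality with exponent $1/2$ at all positive levels, for almost every vector of gains $c$ (Theorem 1). The bias is then of order at most the square root of the deficit (Theorem 2). The gains can be arbitrarily close to $1$.

- **One hidden layer, any width.** For shallow networks the same conclusions hold without changing the model, for almost every choice of the input norms. The constants do not depend on the width.

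- **The exceptional datasets.** For two-layer ReLU networks, the KL inequality holds at all positive levels with exponent $1/4$ on every dataset. A dataset with two points shows that this is sharp (Proposition 2).

- **Rates for gradient flow.** These inequalities give rates of directional convergence, whichever KKT point the flow approaches (Corollary 1).

### 1.2 Related works

For linear models, the constant $2$ in (1) drops to $\sqrt2$ by the standard duality bound $\gamma(\theta)\le\gamma^{opt}\langle\theta,\theta^{opt}\rangle$. Wang et al. (2023) use a similar square-root conversion for non-Euclidean norms.

For homogeneous networks, Lyu and Li (2020) showed that limit directions of gradient flow are KKT points of the margin problem. Ji and Telgarsky (2020) proved that the direction converges. Their KL inequality has an unspecified desingularizing function and gives no rate. General theory (Bolte et al., 2007) likewise provides only some positive exponent, which depends on the data and the architecture.

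Explicit exponents are known for matrix factorization and linear networks (Josz and Ouyang, 2026; Elhishi et al., 2026). Ouyang et al. (2024) find the same two exponents as we do, at second-order stationary points of Hadamard-parametrized $\ell_1$ problems. Chizat (2022) proves a gradient inequality for sparse optimization over measures under a non-degeneracy assumption. For regularized two-layer ReLU networks, the exact solutions are described by Pilanci and Ergen (2020), Mishkin and Pilanci (2023) and Del Grande et al. (2026). We borrow their decomposition by activation patterns.

The closest genericity result is due to Drusvyatskiy et al. (2016). They obtain quadratic growth for semialgebraic problems after a generic linear tilt. A tilt destroys homogeneity and isolates the critical points. Our perturbations preserve homogeneity, and in the shallow case we perturb only $n$ numbers, so the critical points need not become isolated.

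Three arguments below have known models. The proof of Lemma 2 is patterned on existence proofs for regular stratifications, such as that of Loi (1998). Lemma 4 combines curvature with Hoffman's bound, as in Zhou and So (2017). Corollary 1 combines the smoothed margin of Lyu and Li with Łojasiewicz's length argument.

## 2 Main results

### 2.1 Preliminaries on nonsmooth error bounds

The strong slope (De Giorgi et al., 1980) of $f=-\gamma$ at $\theta\in\mathbb S$ is
$$|\nabla|f(\theta):=\limsup_{\mathbb S\ni\theta'\to\theta}\frac{(\gamma(\theta')-\gamma(\theta))_+}{\|\theta'-\theta\|}.$$

**Definition 1 (KL inequality).** The margin satisfies a KL inequality with exponent $r\in(0,1)$ at the level $\bar\gamma$ if there are $C,\nu>0$ such that
$$|\gamma(\theta)-\bar\gamma|^{1-r}\le C\,|\nabla|f(\theta)\quad\text{whenever }|\gamma(\theta)-\bar\gamma|<\nu.\tag{2}$$

This is the convention of Dohmatob (2020), in which a larger $r$ is better. Many authors call $1-r$ the exponent.

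**Proposition 1 (Error bound; Azé and Corvellec, 2017).** *If (2) holds with $\bar\gamma=\gamma^{opt}$, then $\operatorname{dist}(\theta,\Theta^{opt})\le(C/r)(\gamma^{opt}-\gamma(\theta))^r$ whenever the deficit is less than $\nu$.*

Algorithms rarely produce exact ties among the $p_i$, so we also use a weaker notion than small slope. Let $\partial$ denote the Clarke subdifferential and $\Delta_{n-1}$ the probability simplex. Euler's identity $\langle\xi,\theta\rangle=Lp_i(\theta)$ holds for all $\xi\in\partial p_i(\theta)$.

**Definition 2 (Approximate stationarity).** A point $\theta\in\mathbb S$ is *$(\eta,\delta)$-stationary* if there are $q\in\Delta_{n-1}$ and $\xi_i\in\partial p_i(\theta)$ such that, with $\mu=\langle q,p(\theta)\rangle$,
$$\Big\|\sum_iq_i\xi_i-L\mu\theta\Big\|\le\eta,\qquad \mu-\gamma(\theta)\le\delta.$$

Up to normalization, these are the approximate KKT points of Lyu and Li (2020).

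**Lemma 1.** *Every $\theta\in\mathbb S$ is $(|\nabla|f(\theta),0)$-stationary.*

Proposition 1 and Lemma 1 are proved in the appendix.

### 2.2 Statement of main results

A model is *shallow* if
$$h_\theta(x)=\sum_{j=1}^k\psi(\theta_j,x),\qquad\theta_j\in\mathbb R^d,$$
where the unit $\psi$ has two properties.

- For each $x$, finitely many hyperplanes through the origin cut $\mathbb R^d$ into closed chambers, on each of which $\psi(\cdot,x)$ is a quadratic form.
- For some $u>0$, $\psi(\omega,tx)=t^u\psi(\omega,x)$ for all $t>0$.

Let $\sigma$ be the ReLU or a leaky ReLU. Examples of units are $a\sigma(\langle w,x\rangle)$, maxout units, and convolutional channels $\sum_\pi a_\pi\sigma(\langle w,x^\pi\rangle)$ acting on patches $x^\pi$. Differences of squared ReLUs and factorized matrix models also qualify.

We consider three settings, each with its own exponent $r$. In all three the dataset $(x_i,y_i)_{i\in[n]}$ is arbitrary.

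- **(A) Any depth, $r=1/2$.** The model is $\theta\mapsto h_{c\circ\theta}$, where $h$ is any model as in Section 1 and $c\in(0,\infty)^D$.
- **(B) Shallow, $r=1/2$.** The model is shallow and the inputs are $c_1x_1,\dots,c_nx_n$, where $c\in(0,\infty)^n$.
- **(C) Two-layer worst case, $r=1/4$.** The model is $h_\theta(x)=\sum_{j=1}^ka_j\sigma(\langle w_j,x\rangle)$, and nothing is perturbed.

Statements about (A) and (B) are asserted for all $c$ outside a Lebesgue-null set. In (B) this set does not depend on $k$. Thus, if the inputs have a joint density, the conclusions for (B) hold with probability one conditionally on the labels and the directions $x_i/\|x_i\|$.

**Theorem 1 (KL inequality for the margin).** *In each setting there is a finite set $\Gamma\subset[0,\infty)$, containing $0$, with the following property. For every $\gamma_0>0$ there is $C$ such that every $(\eta,\delta)$-stationary point with $\gamma(\theta)\ge\gamma_0$ satisfies*
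$$\operatorname{dist}(\gamma(\theta),\Gamma)\le\begin{cases}C(\eta^2+\delta)&\text{in (A) and (B)},\\ C(\eta^{4/3}+\delta)&\text{in (C)}.\end{cases}\tag{3}$$
*In particular, the margin satisfies a KL inequality with exponent $r$ at every level $\bar\gamma>0$. In (B) and (C), neither $\Gamma$ nor $C$ depends on the width $k$.*

**Theorem 2 (Bias bounds from margin bounds).** *In each setting there are $R,C>0$ such that, for all $\theta\in\mathbb S$,*
$$\frac{\gamma^{opt}-\gamma(\theta)}{R}\le\operatorname{dist}(\theta,\Theta^{opt})\le C\big(\gamma^{opt}-\gamma(\theta)\big)^{r}.\tag{4}$$
*In (B) and (C), the same $R$ and $C$ work for every width at which $\gamma^{opt}>0$.*

Theorem 2 applies to any algorithm that maximizes the margin. Theorem 1 also applies to algorithms that do not, such as gradient flow. Let $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$, and put $\mathcal L=\sum_i\ell(p_i)$.

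**Corollary 1 (Rates of directional convergence).** *Let $\theta:[0,\infty)\to\mathbb R^D$ be locally absolutely continuous, with $\dot\theta\in-\partial\mathcal L(\theta)$ almost everywhere and $\mathcal L(\theta(0))<\ell(0)$. Then there are $\theta_\infty\in\mathbb S$ and $\kappa>0$ such that*
$$\Big\|\frac{\theta(t)}{\|\theta(t)\|}-\theta_\infty\Big\|=\begin{cases}O\big((\log t)^{-\kappa}\big)&\text{in (A) and (B)},\\ O\big((\log\log t)^{-1/2}\big)&\text{in (C)}.\end{cases}$$

In (A), this flow amounts to training the original weights $c\circ\theta$ with learning rate $c_l^2$ on coordinate $l$.

**Proposition 2 (Sharpness).** *In (C), take the ReLU, $k=2$, $x_1=(3,4)$, $x_2=(3,-6)$ and $y_1=y_2=1$. Then (4) fails for every $r>1/4$, and so does (2) at the level $\gamma^{opt}$. Moreover, for some flow as in Corollary 1, the distance to $\theta_\infty$ has exact order $(\log\log t)^{-1/2}$.*

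**Remark.** Proposition 2 shows that the null sets in (A) and (B) are necessary. It also shows that the constant in (4) must blow up as $c\to\mathbf 1$ in this example, since otherwise (4) would pass to the limit. A constant like that of (1) is therefore impossible for networks.

The exponent $1/2$ is optimal too. In (A), a linear model with one sample has squared bias $2(\gamma^{opt}-\gamma(\theta))/\gamma^{opt}$ for all gains. In (B), every optimal two-layer ReLU network has $\sum_ja_j^2=1/2$, as one sees by rescaling the layers. Replacing each $(a_j,w_j)$ by $(\sqrt{1+\tau}\,a_j,\sqrt{1-\tau}\,w_j)$ then creates a bias of order $\tau$ and a deficit of order $\tau^2$.

## 3 Proof of main results

We first prove three lemmas about a minimum-norm problem, and then translate them into statements about the margin.

**Notation.** The constant $C$ may change from line to line. Let $p:\mathbb R^D\to\mathbb R^n$ be locally Lipschitz and semialgebraic. For $\alpha\in(0,\infty)^D$ and $\beta\in(0,\infty)^n$, consider
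$$\text{minimize }J(\theta):=\sum_l\alpha_l\theta_l^2\quad\text{subject to }p(\theta)\ge\beta.\tag{5}$$
A *triple* $(\theta,\lambda,\xi)$ consists of a feasible $\theta$, multipliers $\lambda\in[0,\infty)^n$ and subgradients $\xi_i\in\partial p_i(\theta)$. It is a *$K$-triple* if $\|\theta\|,\|\lambda\|\le K$. Its residuals are
$$e:=2\alpha\circ\theta-\sum_i\lambda_i\xi_i,\qquad s:=p(\theta)-\beta .$$
It is *exact* if $e=0$ and $\langle\lambda,s\rangle=0$. Let $V$ consist of $0$ and the values of $J$ at exact triples.

We use the basic facts of semialgebraic geometry: stability under first-order definitions, semialgebraic choice, and analytic cell decomposition (Bochnak et al., 1998; van den Dries, 1998). The graph of $\partial p_i$ is closed and semialgebraic. We also use three published results.

- **Chain rule** (Davis et al., 2020, Theorem 5.8). Along an absolutely continuous curve, at almost every time, $\frac{d}{dt}p_i(\theta(t))=\langle\xi,\dot\theta(t)\rangle$ for all $\xi\in\partial p_i(\theta(t))$.

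- **Puiseux's theorem with parameters** (Pawłucki, 1984). Let $B$ be an open ball and $z$ a bounded semialgebraic map on $B\times(0,1)$. There are an open ball $B'\subseteq B$, an integer $N\ge1$ and $\tau_0\in(0,1)$ such that $z(c,\tau^N)$ extends analytically from $B'\times(0,\tau_0)$ to $B'\times(-\tau_0,\tau_0)$. The reference assumes that $z$ is analytic, which cell decomposition ensures on a smaller box.

- **Hoffman's bound** (Hoffman, 1952). For a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times its largest violation.

The set $V$ is finite. To see this, split the semialgebraic set of points $\theta$ that occur in exact triples into finitely many connected manifolds, on each of which $\{i:s_i=0\}$ is constant. Along a smooth curve in one of them, the chain rule gives $\dot J=\sum_i\lambda_i\dot s_i=0$ almost everywhere.

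**Lemma 2 (Generic problems).** *Suppose that either*

*(a) $\beta=\mathbf 1$, and the parameter is $c=\alpha$; or*

*(b) $\alpha=\mathbf 1$, the parameter is $c=\beta$, and $p_i(\theta)=\theta^\top A_i\theta$ for symmetric matrices $A_i$.*

*Then for almost every $c$ and every $K$ there is $C$ such that all $K$-triples satisfy*
$$\operatorname{dist}(J(\theta),V)\le C\big(\|e\|^2+\langle\lambda,s\rangle\big).$$

*Proof.* Put $\rho=(\|e\|^2+\langle\lambda,s\rangle)^{1/2}$. It suffices to treat each integer $K$ separately. The set of $c$ for which no $C$ works is semialgebraic. Suppose that it is not null, so that it contains an open ball $B$.

*Step 1: an analytic family of counterexamples.* For $(c,\tau)\in B\times(0,1)$, choose semialgebraically a $K$-triple with
$$\rho^2<\tau\operatorname{dist}(J(\theta),V).$$
Then $\rho>0$, because an exact triple has $J(\theta)\in V$. Also $\rho\to0$ as $\tau\to0$, because $J(\theta)$ is bounded and $0\in V$.

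Apply Puiseux's theorem to the bounded map $(\theta,\lambda,\xi,s,\rho)$. After shrinking $B$ and replacing $\tau$ by $\tau^N$, this map is analytic on $B\times(-\tau_0,\tau_0)$, and the inequality above persists for $\tau>0$. From now on $J$ denotes the composite function of $(c,\tau)$, and a bar denotes the value at $\tau=0$. Since $\partial p_i$ has closed graph, $(\bar\theta,\bar\lambda,\bar\xi)$ is exact. Hence $\bar J\in V$ and
$$\rho^2<\tau|J-\bar J|\qquad(\tau>0).\tag{6}$$

The *order* of an analytic function of $(c,\tau)$ is the lowest power of $\tau$ whose Taylor coefficient is not identically zero on $B$. In this proof $O(\tau^j)$ means order at least $j$. Orders add under multiplication. They do not decrease under the operators $\partial/\partial c_l$ and $\tau\,\partial/\partial\tau$. If $|g_1|\le|g_2|$ for $\tau>0$, then the order of $g_1$ is at least that of $g_2$.

Let $b\ge1$ be the order of $\rho$, which is finite. We will show that $|J-\bar J|\le C(c)\tau^{2b}$ for each fixed $c$ and small $\tau$. This contradicts (6) at any $c$ where the leading coefficient of $\rho$ is nonzero.

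*Step 2: differentiating the value.* We have $e=O(\tau^b)$. Since $0\le\lambda_is_i\le\rho^2$, we also have $\lambda_is_i=O(\tau^{2b})$. Let $X$ be any of the operators above. Additivity of orders gives $\lambda_iXs_i=O(\tau^{2b})$.

By the chain rule,
$$\langle\xi_i,X\theta\rangle=X\beta_i+Xs_i$$
almost everywhere on each coordinate line in $\{\tau>0\}$ in the direction of $X$. By analyticity this holds everywhere. Substituting $2\alpha\circ\theta=e+\sum_i\lambda_i\xi_i$ into the derivative of $J$ gives
$$XJ=\langle X\alpha,\theta\circ\theta\rangle+\langle\lambda,X\beta\rangle+\langle e,X\theta\rangle+O(\tau^{2b}).\tag{7}$$
Let $a$ be the largest integer $a\le b$ such that $\theta-\bar\theta=O(\tau^a)$. For $X=\tau\,\partial/\partial\tau$, the first two terms on the right of (7) vanish and $X\theta=O(\tau^a)$. Therefore
$$J-\bar J=O(\tau^{a+b}).\tag{8}$$

*Step 3: case (a).* Take $X=X_l:=\partial/\partial\alpha_l$. By (7) and (8),
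$$\theta_l^2=X_l\bar J-\langle e,X_l\bar\theta\rangle+O(\tau^{a+b}).\tag{9}$$
At $\tau=0$ this reads $\bar\theta_l^2=X_l\bar J$. There are two kinds of coordinates.

If $\bar\theta_l\not\equiv0$, then (9) gives $(\theta_l-\bar\theta_l)(\theta_l+\bar\theta_l)=O(\tau^b)$. The second factor has order zero, so $\theta_l-\bar\theta_l=O(\tau^b)$.

If $\bar\theta_l\equiv0$, then for every $j$,
$$X_l(\bar\theta_j^2)=X_lX_j\bar J=X_j(\bar\theta_l^2)=0.$$
Hence $X_l\bar\theta=0$, and (9) gives $\theta_l^2=O(\tau^{a+b})$.

If $a<b$, it follows that every coordinate of $\theta-\bar\theta$ has order greater than $a$, contrary to the choice of $a$. So $a=b$, and (8) is the required estimate.

*Step 4: case (b).* Take $X=\partial/\partial\beta_i$. By (7) and (8), $\lambda_i=X\bar J+O(\tau^b)$, so $\lambda-\bar\lambda=O(\tau^b)$. Put $\bar N=I-\sum_i\bar\lambda_iA_i$. Then
$$\bar N\theta=\tfrac12e+\sum_i(\lambda_i-\bar\lambda_i)A_i\theta=O(\tau^b).$$
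If $\bar\lambda_i\not\equiv0$, then $\lambda_i$ has order zero and so $s_i=O(\tau^{2b})$. Thus $\langle\bar\lambda,s\rangle=O(\tau^{2b})$.

Now fix $c$, and let $\bar N^+$ be the pseudoinverse of the symmetric matrix $\bar N$. We have
$$J-\langle\bar\lambda,\beta\rangle=\theta^\top\bar N\theta+\langle\bar\lambda,s\rangle=(\bar N\theta)^\top\bar N^+(\bar N\theta)+\langle\bar\lambda,s\rangle.$$
The right side is at most $C(c)\tau^{2b}$ in absolute value. Setting $\tau=0$ shows that $\langle\bar\lambda,\beta\rangle=\bar J$, and the required estimate follows. ∎

The next lemma removes both the nonsmoothness and the width of a shallow model.

**Lemma 3 (Reduction to one quadratic problem).** *Fix a unit $\psi$ and a dataset, and let $\alpha=\mathbf 1$. There are quadratic forms $\tilde p_1,\dots,\tilde p_n$ on a fixed Euclidean space with the following property. For every $k$ and $\beta$, each triple for the width-$k$ model yields a triple for $\tilde p$ with the same $\|\theta\|$, $\lambda$ and $s$, and with no larger $\|e\|$.*

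*Proof.* Take all the hyperplanes attached to $x_1,\dots,x_n$. Their sign patterns partition $\mathbb R^d$ into finitely many faces $F$, each open in its span $E_F$. There are symmetric operators $A_{iF}$ on $E_F$ such that $y_i\psi(\omega,x_i)=\omega^\top A_{iF}\omega$ for $\omega\in F$.

A Clarke subgradient of $y_i\psi(\cdot,x_i)$ at $\omega\in F$ is a convex combination of the gradients at $\omega$ of the forms belonging to closed chambers that contain $F$. All these forms agree on $F$, hence on $E_F$. The orthogonal projection of the subgradient onto $E_F$ is therefore $2A_{iF}\omega$.

Given a triple, let $W_F$ be the matrix whose columns are the blocks $\theta_j$ lying in $F$. The $j$th block of $\xi_i$ is a subgradient of $y_i\psi(\cdot,x_i)$ at $\theta_j$. Using Frobenius norms, and projecting each block of $e$ onto the relevant $E_F$, we obtain
$$\|\theta\|^2=\sum_F\|W_F\|^2,\qquad p_i(\theta)=\sum_F\operatorname{tr}(W_F^\top A_{iF}W_F),$$
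$$\|e\|^2\ge\sum_F\Big\|2\Big(I-\sum_i\lambda_iA_{iF}\Big)W_F\Big\|^2 .$$
The three sums do not change if we append or delete zero columns of $W_F$, or multiply $W_F$ on the right by an orthogonal matrix. Since $W_F$ has rank at most $d$, we can therefore replace it by a matrix with exactly $d$ columns, all in $E_F$. Define $\tilde p_i$ on $\prod_FE_F^{\,d}$ by the second sum. The third sum is then the squared norm of the new residual. ∎

In setting (C) the hyperplanes involve only $w$. The reduced problem thus has finitely many blocks $\theta_j$, each consisting of a scalar and a vector, and its forms have the shape
$$p_i(\theta)=\sum_j\theta_j^\top M(b_{ij})\theta_j,\qquad M(b):=\begin{pmatrix}0&b^\top\\ b&0\end{pmatrix}.\tag{10}$$

**Lemma 4 (Worst case).** *Let $p$ have the form (10), and let $\alpha=\mathbf 1$ and $\beta=\mathbf 1$. For every $K$ there is $C$ such that all $K$-triples satisfy*
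$$\operatorname{dist}(\|\theta\|^2,V)\le C\big(\|e\|^{4/3}+\langle\lambda,s\rangle\big).$$

*Proof.* The $K$-triples form a compact set, and the bound is trivial near a triple that is not exact. So it suffices to work in a small neighbourhood of an exact triple, whose data we mark by bars. Put
$$\eta=\|e\|,\quad\delta=\langle\lambda,s\rangle,\quad b_j=\sum_i\lambda_ib_{ij},\quad N_j=I-M(b_j).$$
Then $e_j=2N_j\theta_j$, and the eigenvalues of $N_j$ lie in $\{1,1\pm\|b_j\|\}$. Exactness gives $\bar J=\|\bar\theta\|^2=\langle\bar\lambda,\mathbf 1\rangle$. Set
$$\epsilon=(\|\theta\|^2-\bar J)_++\eta^2+\delta.$$

*Step 1: directions.* Let $S=\{j:\|\bar b_j\|=1\}$. For $j\notin S$ the matrix $\bar N_j$ is invertible, so $\|\theta_j\|\le C\eta$. For $j\in S$ it is positive semidefinite, with kernel spanned by a unit vector $\omega_j$. For these $j$, write $\theta_j=t_j\omega_j+z_j$ with $z_j\perp\omega_j$. Then
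$$\|\theta\|^2-\bar J=\sum_j\theta_j^\top\bar N_j\theta_j+\langle\bar\lambda,s\rangle\ge\sum_{j\in S}\|z_j\|^2-C\eta^2.\tag{11}$$
Hence $\theta$ is within $C\sqrt\epsilon$ of the point whose blocks are $t_j\omega_j$ on $S$ and zero elsewhere.

*Step 2: magnitudes.* Consider the following linear system in $v\in[0,\infty)^S$:

- $\sum_{j\in S}v_j\,\omega_j^\top M(b_{ij})\omega_j\ge1$ for all $i$, with equality if $\bar\lambda_i>0$;
- $v_j=0$ whenever $t_j^2\le\sqrt\epsilon$.

In a small enough neighbourhood, $t_j^2>\sqrt\epsilon$ whenever $\bar\theta_j\ne0$. So $v_j=\|\bar\theta_j\|^2$ is a solution. The vector $(t_j^2)$ violates the system by at most $C\sqrt\epsilon$, by Step 1 and because $s_i\le C\delta$ when $\bar\lambda_i>0$.

Only finitely many such systems occur. Hoffman's bound thus gives a solution with $|v_j-t_j^2|\le C\sqrt\epsilon$. By the second condition, it also satisfies $v_j\le Ct_j^2$.

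Put $\theta_j^*=\operatorname{sign}(t_j)\sqrt{v_j}\,\omega_j$ on $S$ and $\theta_j^*=0$ elsewhere, and let $\chi=\theta^*-\theta$. Then
$$p(\theta^*)\ge\mathbf 1,\quad\|\theta^*\|^2=\langle\bar\lambda,p(\theta^*)\rangle=\bar J,\quad\|\chi\|\le C\epsilon^{1/4},\quad\|\chi_j\|\le C\|\theta_j\|.$$

*Step 3: comparison.* The first two of these relations give
$$\|\theta\|^2-\bar J-\delta\le\sum_j\theta_j^\top N_j\theta_j-\sum_j\theta_j^{*\top}N_j\theta_j^*=-\langle e,\chi\rangle-\sum_j\chi_j^\top N_j\chi_j .$$
If $\|b_j\|\le1$, then $-\chi_j^\top N_j\chi_j\le0$. Otherwise $\|e_j\|\ge2\min\{1,\|b_j\|-1\}\|\theta_j\|$. As $b_j$ is bounded, this yields
$$-\chi_j^\top N_j\chi_j\le(\|b_j\|-1)\|\chi_j\|^2\le C\|e_j\|\,\|\chi_j\|.$$
Summing over $j$ gives $\epsilon\le2\delta+\eta^2+C\eta\epsilon^{1/4}$. By Young's inequality, $\epsilon\le C(\eta^{4/3}+\delta)$. This bounds $\|\theta\|^2-\bar J$ from above, and (11) bounds it from below. ∎

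*Proof of Theorem 1.* Let $G$ bound all $|p_i|$ on $\mathbb S$. For a shallow model, $G$ can be chosen independently of $k$, because $|\psi(\omega,x)|\le C\|\omega\|^2$ for each training input $x$.

Let $\theta$ be $(\eta,\delta)$-stationary with $\gamma=\gamma(\theta)\ge\gamma_0$, and take $q,\xi,\mu$ from Definition 2. Put
$$t=\gamma^{-1/L},\qquad\hat\theta=t\theta,\qquad\hat\xi_i=t^{L-1}\xi_i,\qquad\lambda=\frac{2t^{2-L}}{L\mu}\,q .$$
This is a triple for (5) with $\alpha=\mathbf 1$ and $\beta=\mathbf 1$. It satisfies $J(\hat\theta)=\gamma^{-2/L}$ and
$$e=\frac{2t}{L\mu}\Big(L\mu\theta-\sum_iq_i\xi_i\Big),\qquad\langle\lambda,s\rangle=\frac{2t^{2-L}}{L\mu\gamma}(\mu-\gamma).$$
Since $\gamma_0\le\gamma\le\mu\le G$, it is a $K$-triple with $\|e\|\le C\eta$ and $\langle\lambda,s\rangle\le C\delta$, where $K$ and $C$ depend only on $\gamma_0$, $G$ and $L$. We now distinguish the three settings.

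- In (A), pass to the variable $c\circ\hat\theta$. This gives problem (5) for the original model, with $\alpha_l=c_l^{-2}$. Apply Lemma 2(a).
- In (B), divide the $i$th constraint by $c_i^u$. This gives problem (5) for the original inputs, with $\beta_i=c_i^{-u}$. Apply Lemma 3 and then Lemma 2(b).
- In (C), apply Lemma 3 and then Lemma 4.

These substitutions preserve null sets, and they change $K$ and the residuals only by factors depending on $c$. In each case we obtain a finite set $V$ such that $\operatorname{dist}(\gamma^{-2/L},V)$ is bounded by the right side of (3). In (B) and (C), both $V$ and the constant come from the reduced problem, so they do not depend on $k$.

Set $\Gamma=\{0\}\cup\{v^{-L/2}:v\in V,\ v>0\}$, and let $v\in V$ be nearest to $\gamma^{-2/L}$. If $v\ge G^{-2/L}/2$, then (3) follows because $v\mapsto v^{-L/2}$ is Lipschitz on that half-line. Otherwise $\operatorname{dist}(\gamma^{-2/L},V)\ge G^{-2/L}/2$, and (3) follows from $\operatorname{dist}(\gamma,\Gamma)\le G$ after enlarging $C$.

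Finally, given $\bar\gamma>0$, let $\nu$ be half its distance to $\Gamma\setminus\{\bar\gamma\}$. If $|\gamma(\theta)-\bar\gamma|<\nu$, then $\gamma(\theta)\ge\bar\gamma/2$ and $|\gamma(\theta)-\bar\gamma|\le\operatorname{dist}(\gamma(\theta),\Gamma)$. Lemma 1 and (3) now give (2). ∎

*Proof of Theorem 2.* For the lower bound, let $R$ be a Lipschitz constant of all the $p_i$ on the unit ball. For a shallow model, the $j$th block of a subgradient has norm at most $C\|\theta_j\|$, so $R$ can be chosen independently of $k$.

The slope vanishes at a maximizer, so $\gamma^{opt}\in\Gamma$ by Lemma 1 and (3). Since $\Gamma$ is finite, (2) holds at all its positive elements with a common $C$ and $\nu$. Proposition 1 gives the upper bound when the deficit is less than $\nu$. For larger deficits it holds with the constant $2\nu^{-r}$, because $\mathbb S$ has diameter $2$. ∎

## 4 Concluding remarks

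The square-root relation between bias and margin holds generically for homogeneous networks, and the underlying KL inequality holds at every positive level. Degenerate datasets exist and can slow gradient flow to the rate $(\log\log t)^{-1/2}$. An arbitrarily small random perturbation of the learning rates restores a power of $1/\log t$, at any depth.

Two questions remain open here. Our constants come from compactness and semialgebraic geometry, and we have no estimate of their typical size. Also, beyond one hidden layer we perturb the gains. We do not know whether generic data alone give the exponent $1/2$ for deep networks.

## Appendix A. Omitted technical proofs

*Proof of Proposition 1.* By (2), the function $g=(\gamma^{opt}-\gamma)^r$ has strong slope at least $r/C$ wherever the deficit lies in $(0,\nu)$. Fix $0<a<r/C$, and let $\theta'$ minimize $g+a\|\cdot-\theta\|$ over $\mathbb S$. The slope of $g$ at $\theta'$ is at most $a$, and $g(\theta')\le g(\theta)$. Hence $\theta'\in\Theta^{opt}$ and $a\|\theta'-\theta\|\le g(\theta)$. Let $a\uparrow r/C$. ∎

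*Proof of Lemma 1.* Extend $\gamma$ off the sphere as $\min_ip_i/\|\cdot\|^L$. Its Clarke subdifferential at $\theta\in\mathbb S$ lies in the compact convex set
$$Z=\operatorname{conv}\{\xi-L\gamma(\theta)\theta:\ \xi\in\partial p_i(\theta),\ p_i(\theta)=\gamma(\theta)\}.$$
By Euler's identity, $Z\perp\theta$. Let $z$ be the element of least norm in $Z$, so that $\theta$ is $(\|z\|,0)$-stationary. Since $\langle z',z\rangle\ge\|z\|^2$ for all $z'\in Z$, we have $\gamma(\theta+tz)\ge\gamma(\theta)+t\|z\|^2-o(t)$. The normalization of $\theta+tz$ is at distance $t\|z\|+o(t)$ from $\theta$. Hence $|\nabla|f(\theta)\ge\|z\|$. ∎

*Proof of Corollary 1.* By the chain rule, $\mathcal L$ does not increase. So $F:=\ell^{-1}(\mathcal L)$ satisfies $0<F\le\min_ip_i$. Put
$$\rho=\|\theta\|,\quad\bar\theta=\theta/\rho,\quad W=\sum_i|\ell'(p_i)|,\quad q_i=|\ell'(p_i)|/W,\quad\mu=\langle q,p(\bar\theta)\rangle,\quad\tilde\gamma=F/\rho^L .$$

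*Estimates on the loss.* Both losses satisfy $e^{-z}/2\le|\ell'(z)|\le\ell(z)\le e^{-z}$ for $z\ge0$. Also, $|\ell'|$ equals $\ell$ or $1-e^{-\ell}$, which are subadditive functions of $\ell$. Hence
$$e^{-F}/2\le|\ell'(F)|\le W\le e^{-F}.$$
The same bounds give $\min_ip_i-F\le\log(2n)\le n$ and $q_i\le2\exp(\min_jp_j-p_i)$. The latter implies $\sum_iq_ip_i-\min_ip_i\le n$. Therefore
$$0<\tilde\gamma\le\gamma(\bar\theta)\le\mu\le\tilde\gamma+2n\rho^{-L}.\tag{12}$$

*A change of time.* Almost everywhere, $\dot\theta=W\rho^{L-1}g$, where $g=\sum_iq_i\xi_i$ and $\xi_i\in\partial p_i(\bar\theta)$. Define a new time by $ds=W\rho^{L-2}dt$, and use primes for derivatives in $s$. Then
$$\theta'=\rho g,\qquad(\log\rho)'=L\mu,\qquad\bar\theta'=g-L\mu\bar\theta.$$
Put $\eta=\|\bar\theta'\|$. The chain rule gives $F'=W\rho^L\|g\|^2/|\ell'(F)|\ge\rho^L(L^2\mu^2+\eta^2)$, and so
$$\tilde\gamma'\ge\eta^2+L^2\mu(\mu-\tilde\gamma)\ge\eta^2.\tag{13}$$
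In particular $\mu$ stays between two positive constants, and so does $(\log\rho)'$.

Since $L\ge1$, we have $\dot F\ge L^2\mu^2W\rho^{2L-2}\ge e^{-F}/C$. Thus $C\rho^L\ge F\ge\log(t/C)$, which gives $s\ge C^{-1}\log\log t$ for large $t$. Conversely, $\dot s\le\rho^{L-2}e^{-F}\le C\exp(-e^{s/C}/C)$, and integrating gives $s\le C\log\log t$. Hence $s\asymp\log\log t$.

*The rate.* By (12), there is $a>0$ such that $\bar\theta(s)$ is $(\eta,Ce^{-as})$-stationary for almost every $s$. By (13), $\tilde\gamma$ increases to a limit $\gamma_\infty$ and $\int\eta^2ds<\infty$. Theorem 1 then shows that $\gamma_\infty\in\Gamma$. For large $s$, it is the element of $\Gamma$ nearest to $\gamma(\bar\theta)$. Put
$$E=\gamma_\infty-\tilde\gamma+e^{-as},\qquad v=(\eta^2+e^{-as})^{1/2}.$$
For almost every large $s$, (3), (12) and (13) give $E^{1-r}\le Cv$ and $-E'\ge v^2/C$. It follows that
$$-E'\ge E^{2-2r}/C,\qquad-(E^r)'\ge\eta/C.$$
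The first inequality gives $E\le Ce^{-s/C}$ if $r=1/2$, and $E\le Cs^{-2}$ if $r=1/4$. The second bounds the length of the curve $\bar\theta$ after time $s$ by $CE(s)^r$. Substituting $s\asymp\log\log t$ finishes the proof. ∎

*Proof of Proposition 2.* We first find the optimal networks. For every $w$,
$$\tfrac35\sigma(\langle w,x_1\rangle)+\tfrac25\sigma(\langle w,x_2\rangle)=\max\big\{0,\ \langle w,(3,0)\rangle,\ \langle w,\tfrac35x_1\rangle,\ \langle w,\tfrac25x_2\rangle\big\}.$$
The three vectors on the right have norms $3$, $3$ and $6/\sqrt5<3$. Hence $\frac35p_1+\frac25p_2\le\frac32$ on $\mathbb S$. Equality requires every neuron $(a_j,w_j)$ to be a nonnegative multiple of $(1,1,0)$ or $(1,\frac35,\frac45)$. If neurons of the second kind have total squared norm $\tau$, then $2p_2=3(1-\tau)$. So $\gamma^{opt}=3/2$, and optimal networks use only the first kind.

*The exponent.* For small $\tau>0$ and small $|\varphi|$, let $\theta(\tau,\varphi)\in\mathbb S$ have the two neurons
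$$\sqrt{(1-\tau)/2}\,(1,\cos\varphi,\sin\varphi),\qquad\sqrt{\tau/2}\,(1,\tfrac35,\tfrac45).$$
Its bias is at least $\sqrt\tau/C$, and
$$2p_1=(1-\tau)(3\cos\varphi+4\sin\varphi)+5\tau,\qquad2p_2=(1-\tau)(3\cos\varphi-6\sin\varphi).\tag{14}$$
For $\varphi=-\tau/2$, both expressions equal $3+O(\tau^2)$. Thus (4) fails for $r>1/4$, and by Proposition 1 so does (2).

*The flow.* We keep the notation of the previous proof. Start at $\rho_0\theta(\tau_0,0)$, with $\tau_0>0$ small and $\rho_0$ large. By (12) and (13), the deficit $\epsilon(s)$ of $\bar\theta(s)$ remains as small as we wish. Hence $\bar\theta$ stays close to $\Theta^{opt}$. Since $\Gamma$ is finite, $\gamma_\infty=3/2$, and so $\epsilon(s)\le E(s)\le Cs^{-2}$.

While the activation pattern is unchanged, the flow conserves $a_j^2-\|w_j\|^2$ and keeps $w_2$ parallel to $x_1$. So $\bar\theta$ keeps the form $\theta(\tau,\varphi)$. Closeness to $\Theta^{opt}$ keeps $\tau$ and $\varphi$ small, and therefore the pattern never changes.

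Write $q_1=\frac35+\zeta$, so that $q_1x_1+q_2x_2=(3,10\zeta)$. The equations of motion are
$$(\log a_1)'=3\cos\varphi+10\zeta\sin\varphi,\qquad(\log a_2)'=3+5\zeta,\qquad\varphi'=10\zeta\cos\varphi-3\sin\varphi .$$
Let $Y=2\log(a_2/a_1)-\varphi$, so that $e^Y\asymp\tau$. These equations give $|Y'|\le C|\varphi|$. By (14),
$$2\gamma(\bar\theta)\le3+2\tau-4(1-\tau)|\sin\varphi|,$$
so $|\varphi|\le C(\tau+\epsilon)$. Therefore $Y'\ge-C_1e^Y-C_1s^{-2}$ for some $C_1$ and all large $s$.

The function $Z=Y-C_1/s$ then satisfies $(e^{-Z})'\le C$, which gives $\tau\ge1/(Cs)$. As $\theta_\infty\in\Theta^{opt}$,
$$\|\bar\theta-\theta_\infty\|\ge\sqrt\tau/C\ge s^{-1/2}/C.$$
Since $s\asymp\log\log t$, this matches the upper bound of Corollary 1. ∎
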